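# Sparse Features Mix on Their Own Supports: Optimal Rates for Adaptive Random Walk Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

In random walk gradient descent, a model travels over a graph and is updated by the agent it visits. Existing bounds for sparse gradients count how often each feature occurs, and then charge every feature for the mixing time of the whole graph. We ask whether it matters *where* a feature is stored. For nonsmooth convex losses on a box, we prove the rate $K^{-1/2}\sum_j M_j\sqrt{t_j}$, plus a $\tilde O(1/K)$ term. Here $M_j$ is the root-mean-square bound on the $j$-th partial derivative, and $t_j$ is the relaxation time of the walk observed only at the agents holding feature $j$. On every reversible network, and for every placement of the features, this rate is locally asymptotically minimax up to an absolute constant. It is attained by AdaGrad with a new form of momentum, which loses only the square root of a logarithm when told nothing about the graph. On a ring of $n$ agents with local features, the iteration bound falls from $n^3/\epsilon^2$ to $n/\epsilon^2+n^2/\epsilon$, up to logarithms.

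## 1. Introduction

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph of $n\ge2$ agents, and let $(i_k)_{k\ge1}$ be a random walk on it with stationary distribution $\pi$. We study

$$\min_{\boldsymbol x\in[-1,1]^d} f(\boldsymbol x):=\sum_{i\in\mathcal V}\pi_i f_i(\boldsymbol x),\tag{1}$$

where the convex loss $f_i$ is private to agent $i$. Uniform $\pi$ gives the usual average, and other boxes reduce to this one by rescaling. At iteration $k$, agent $i_k$ receives a token containing the model, updates it with one stochastic subgradient, and forwards it.

Suppose that coordinate $j$ appears only in the losses of a set $S_j\subseteq\mathcal V$ of agents, its *support*. Three kinds of results apply.

- (i) **Sparsity with independent samples.** Coordinate-wise AdaGrad pays for each feature according to the square root of its frequency, and this is optimal (Duchi et al., 2011; 2013).
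- (ii) **Random walks without sparsity.** The optimal worst-case error scales as $\sqrt{\tau/K}$, where $\tau$ is the mixing time (Duchi et al., 2012). Up to logarithms, $\tau$ need not be known (Dorfman & Levy, 2022).
- (iii) **Both together.** Sun et al. (2022) run AdaGrad with momentum along a random walk. Their bound is the AdaGrad bound multiplied by the mixing time.

These bounds do not distinguish a feature held by ten neighbors from one held by ten distant agents. Yet a walk can compare ten neighbors long before it has explored the graph. This leads to our question:

*How does the placement of sparse features on the graph determine the convergence rate, and can an adaptive method attain that rate without knowing the graph?*

We show that each coordinate pays for the relaxation time of the walk watched on its own support, even when nonsmooth losses couple all the coordinates.

### 1.1. Notation

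We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. The symbol $\tilde O$ hides logarithms, and $\operatorname{clip}$ is the projection onto $[-1,1]$. A scalar sequence $c_1,\dots,c_N$ is extended by $c_m=c_1$ for $m\le0$. We put $\|c\|^2=\sum_{m=1}^Nc_m^2$ and $(\nabla_tc)_m=c_m-c_{m-t}$. The mean hitting time from $a$ to $b$ is $H(a,b)$, with $H(a,a)=0$, and $H=\max_{a,b}H(a,b)$.

### 1.2. Random walk AdaGrad with multiscale momentum

**Algorithm 1**

**Require:** $K\ge2$ and $\delta_1,\dots,\delta_d>0$. The index $l$ ranges over $0,\dots,\lceil\log_2K\rceil$.

**Initialization,** separately for each coordinate $j$: $x=\tilde x=y=z=u_l=m=0$, $v=\delta_j$, and probabilities $q_l\propto2^{-l}$.

**For** $k=1,\dots,K$, let $\boldsymbol x^k,\boldsymbol z^k$ collect the current values of $x,z$. Agent $i_k$ computes a stochastic subgradient $\boldsymbol g^k$ at $\boldsymbol x^k$. For each $j$ with $i_k\in S_j$, it performs the following with $g=g^k_j$.

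- **step 1:** $m\leftarrow m+1$, then $z\leftarrow z+(x-z)/\sqrt m$.
- **step 2:** $\tilde g=0$ if $g(\tilde x-x)<0$, and $\tilde g=g$ otherwise.
- **step 3:** $v\leftarrow v+\tilde g^2$, then $y\leftarrow\operatorname{clip}(y-\tilde g/\sqrt v)$.
- **step 4:** $D_l=2^{-l}(y-u_l)^2/8$, then $u_l\leftarrow u_l+2^{-l}(y-u_l)$.
- **step 5:** $\rho=1+\sum_lq_lD_l$, then $q_l\leftarrow q_l(1+D_l)/\rho$ and $v\leftarrow\rho^2v$.
- **step 6:** $\tilde x\leftarrow y+\sum_lq_l(y-u_l)$, then $x\leftarrow\operatorname{clip}(\tilde x)$.

The agent then sends the state and the running sum of the $\boldsymbol z^k$ to $i_{k+1}$.

**Return** $\hat{\boldsymbol x}=K^{-1}\sum_{k=1}^K\boldsymbol z^k$.

Step 3 is AdaGrad, and $y-u_l$ is a momentum term with memory $2^l$. When correlated gradients make $y$ oscillate on some time scale, step 5 shrinks the step size. This would ordinarily increase the regret, but the momentum in step 6 gains enough from the same oscillation to cancel the increase. The token carries $O(d\log K)$ numbers, and agents keep no state.

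### 1.3. Comparison with existing theoretical works

| Reference | Leading error term | Nonsmooth | Needs mixing information | Iterations on the ring |
|---|---|---|---|---|
| Duchi et al. (2012) | $GR\sqrt{\tau/K}$ | yes | yes | $n^3/\epsilon^2$ |
| Dorfman & Levy (2022) | $GR\sqrt{\tau/K}$ | yes | no | $n^3/\epsilon^2$ |
| Sun et al. (2022) | $\tau\sum_jM_j/\sqrt K$ | no | yes | $n^5/\epsilon^2$ |
| This paper | $\sum_jM_j\sqrt{t_j/K}$ | yes | no | $n/\epsilon^2+n^2/\epsilon$ |

*Table 1. Upper bounds, omitting logarithms. $G$ bounds the Euclidean gradient norm and $R$ is the Euclidean diameter. The last column is the setting of Corollary 5.1, with $d\asymp n$ and $O(1)$ features per agent.*

The usual analysis compares the current iterate with one a mixing time earlier (Agarwal & Duchi, 2013). A single delay then serves all coordinates. We instead weight each visit by the time until the next visit to the same agent. By Kac's formula, this preserves expected losses after normalization. Convexity then separates the coordinates, and each can be analyzed on its own clock.

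### 1.4. More related works

**Smooth problems.** Sharper guarantees are known under additional structure. Beznosikov et al. (2023) give accelerated methods for Markovian noise. Even (2023) obtains $H/K$ rates for smooth finite sums by storing a gradient at every agent. Fort et al. (2026) move the effect of dependence into lower-order terms, for smooth problems whose conditional mean gradients vanish at the optimum. These results do not cover nonsmooth losses.

**Lower bounds.** Mou et al. (2021) prove local minimax bounds for Markovian linear stochastic approximation by perturbing the transition kernel. We adopt this notion of optimality.

**Adaptive methods.** Accumulators driven by iterate movement appear in Bach & Levy (2019), and combinations of several momentum scales in Lucas et al. (2019). Spending past gains is in the spirit of coin betting (Orabona & Pál, 2016). Step 2 is a version of the constraint reduction of Cutkosky & Orabona (2018). Our use of the Poisson equation follows Benveniste et al. (1990).

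### 1.5. Our contributions

- We show that Algorithm 1 retains AdaGrad's regret and is stable at all time lags simultaneously, on every gradient sequence.
- We prove a finite-time bound whose leading term involves only the relaxation times of the supports.
- We match that term up to an absolute constant, for every reversible walk and every family of supports.

## 2. Assumptions

Let $\mathcal F_k$ be generated by $i_1,\boldsymbol g^1,\dots,i_k,\boldsymbol g^k$. For the analysis, the walk continues after time $K$.

**Assumption 1:** *$\mathbb P(i_{k+1}=b\mid\mathcal F_k)=P_{i_kb}$, where $P$ is irreducible and reversible with respect to $\pi$. The starting agent is arbitrary.*

**Assumption 2:** *Each $f_i$ is convex on the box, with $|f_i(\boldsymbol x)-f_i(\boldsymbol x')|\le\sum_jG_{ij}|x_j-x'_j|$. The sets $S_j$ are nonempty, and $G_{ij}=0$ for $i\notin S_j$.*

**Assumption 3:** *$\mathbb E[\boldsymbol g^k\mid\mathcal F_{k-1},i_k]$ is a subgradient of $f_{i_k}$ at $\boldsymbol x^k$, and $|g^k_j|\le G_{i_kj}$.*

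Set $p_j=\pi(S_j)$ and $M_j^2=\sum_i\pi_iG_{ij}^2$.

The successive visits to $S_j$ form the *trace chain*. Its transition matrix $Q_j$ is irreducible and reversible with respect to $\mu_j=\pi|_{S_j}/p_j$ (Aldous & Fill, 2002). Let $\lambda_j$ be one minus its second largest eigenvalue, and define

$$t_j=\max\{1,1/\lambda_j\},\qquad h_j=1+p_j\max_{a,b\in S_j}\big(H(a,b)+H(b,a)\big).$$

For a singleton support, $t_j=1$. Both quantities are measured in visits to $S_j$.

Let $\mathcal D(\chi)=\frac12\sum_{a,b}\pi_aP_{ab}(\chi_a-\chi_b)^2$. The harmonic extension $\chi$ of a function $\phi$ on $S_j$ minimizes $\mathcal D$ among all extensions, and satisfies

$$(I-P)\chi=(I-Q_j)\phi\ \text{ on }S_j,\qquad (I-P)\chi=0\ \text{ elsewhere}.\tag{2}$$

Consequently,

$$\frac1{\lambda_j}=\max_{\chi\text{ nonconstant}}\frac{\min_c\sum_{i\in S_j}\pi_i(\chi_i-c)^2}{\mathcal D(\chi)}.\tag{3}$$

Thus $t_j$ is nondecreasing in $S_j$, and never exceeds its value for the whole graph.

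## 3. Main Theory

### 3.1. Regret and stability

Fix a coordinate and write $\delta=\delta_j$. Let $x_1,\dots,x_N$ and $g_1,\dots,g_N$ be its query values and gradients at the $N\le K$ visits to its support.

**Theorem 3.1.** *For every real sequence $g$, every $x^*\in[-1,1]$ and every integer $t\ge1$,*

$$\sum_{m=1}^Ng_m(x_m-x^*)\le4\sqrt\delta+10\|g\|,\tag{4}$$

$$\|\nabla_tx\|^2\lesssim tV(t),\qquad V(t):=\min\Big\{\frac{t\|g\|^2}\delta,\ \ln\Big(3t+\frac{t\|g\|^2}\delta\Big)\Big\}.\tag{5}$$

Adding up one-step movements would give a bound quadratic in $t$. The bound (5) is nearly linear in $t$, as for a diffusion, although no randomness is assumed.

### 3.2. Convergence rate

Define

$$\omega_j=\frac{t_jM_j^2K}{\delta_j},\qquad \ell_j=\min\{1+\omega_j,\ \ln(3t_j+\omega_j)\},\qquad \Lambda_j=\ln\Big(3K+\frac{K^2\max_iG_{ij}^2}{\delta_j}\Big).$$

**Theorem 3.2.** *Under Assumptions 1–3, the output of Algorithm 1 satisfies*

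$$\mathbb Ef(\hat{\boldsymbol x})-\min f\lesssim\sum_{j=1}^d\left[M_j\sqrt{\frac{t_j\ell_j}K}+\frac{\sqrt{\delta_j}}K+\frac{M_j}{\sqrt{p_j}}\cdot\frac{(p_jH+h_j^2)\Lambda_j^2}K\right].\tag{6}$$

Three choices of $\delta_j$ are useful.

- With $\delta_j=t_jM_j^2K$, the leading term is $\sum_jM_j\sqrt{t_j/K}$, with no logarithm.
- With $\delta_j=M_j^2K$, no mixing information is used, and coordinate $j$ loses a factor of at most $\sqrt{\ln(4t_j)}$.
- With a fixed constant $\delta_j$, no problem parameter is used, and the loss is of order $\sqrt{\ln K}$ as $K\to\infty$.

### 3.3. Lower bound

Fix $P$ as in Assumption 1, a starting agent, supports $S_j$, and numbers $M_j>0$. Let $\mathcal U$ be a neighborhood of $P$ among reversible transition matrices with the same zero pattern.

An *instance* consists of a walk $P'\in\mathcal U$, together with losses and an oracle satisfying Assumptions 2–3 with $\sum_i\pi_iG_{ij}^2\le M_j^2$. Its objective is (1) with the stationary distribution of $P'$. Let $\mathcal R_K(\mathcal U)$ be the minimax expected error after $K$ iterations. Algorithms may know $P$, $\mathcal U$, $S_j$ and $M_j$, see the identity of each visited agent, randomize, and use unlimited memory.

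**Theorem 3.3.** *There is an absolute constant $C$ such that, for every sufficiently small $\mathcal U$,*

$$\frac1{20}\sum_jM_j\sqrt{t_j}\le\liminf_{K\to\infty}\sqrt K\,\mathcal R_K(\mathcal U)\le\limsup_{K\to\infty}\sqrt K\,\mathcal R_K(\mathcal U)\le C\sum_jM_j\sqrt{t_j}.$$

The lower bound concerns methods that must work when the walk is known only approximately. It does not exclude faster methods that are given the exact stationary weights and reweight the agents.

## 4. Extension to Nonreversible Walks

**Proposition 4.1.** *Theorem 3.2 holds for every irreducible $P$, if $t_j$ is defined as the maximum of $1$ and the operator norm of $(I-Q_j)^{-1}$ on mean-zero functions in $L^2(\mu_j)$.*

The two definitions of $t_j$ agree for reversible walks. Appendix B proves this more general statement. We claim a matching lower bound only in the reversible case.

## 5. Consequences for Ring and Expander Graphs

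On an expander, (3) gives $t_j=O(1)$ for every support. Placement is then irrelevant to the leading term.

On the ring, take the lazy simple walk and a support of $s$ agents, where $3\le s\le n/2$.

- If the agents are **consecutive**, then $t_j\asymp s^2$. The upper bound follows from $t_j\le h_j$ (Lemma B.1) and the commute-time estimate below. For the lower bound, use in (3) a tent function that rises along the support and falls over the next $s$ agents.
- If they are **equally spaced**, the trace chain moves to each neighbor on a cycle of length $s$ with probability $s/(4n)$. Hence $t_j\asymp sn$.

The two placements have the same feature frequencies. By Theorem 3.3, their local minimax iteration counts at high accuracy differ by a factor of order $n/s$.

**Corollary 5.1.** *Fix constants $s$ and $c_0>0$. Under Assumptions 1–3, let $\pi$ be uniform, $P_{ab}\ge c_0$ on every edge, $G_{ij}\le1$ and $d\le sn$. Suppose every support has at most $s$ agents, at pairwise graph distance at most $s$. With $\delta_j=1$, Algorithm 1 reaches expected error $\epsilon$ in $\tilde O(n/\epsilon^2+H/\epsilon)$ iterations.*

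*Proof.* The commute time across an edge is at most $1/(\pi_aP_{ab})\le n/c_0$, and commute times obey the triangle inequality. Therefore $t_j\le h_j\le1+s^2/c_0$. Also $M_j^2\le p_j\le s/n$ and $n=1/\pi_i\le1+H$. So (6) is $\tilde O(\sqrt{n/K}+H/K)$. ∎

The term $n/\epsilon^2$ is the complexity under independent sampling, and it holds here however slowly the graph mixes. On the ring, $H\asymp n^2$.

## 6. Concluding Remarks

The cost of a sparse feature along a random walk is determined by its size $M_j$ and the spectral gap of its trace chain. Three questions remain. 1) What is the best remainder in (6)? We have not optimized it, and earlier bounds can be better for dense features and small $K$. 2) Can a token of comparable size avoid the factor $\sqrt{\ell_j}$ without mixing information? 3) Is there an analogous result for nonconvex losses?

---

# Supplementary Materials

## A. Proof of Theorem 3.1

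A subscript $m$ on a state variable denotes its value before the $m$-th update. Let $B_m$ be the value of $\sqrt v$ used in step 3 of that update. Then

$$B_1^2=\delta+\tilde g_1^2,\qquad B_{m+1}^2=\rho_m^2B_m^2+\tilde g_{m+1}^2.$$

We have $y_m,u_{l,m}\in[-1,1]$, so $0\le D_{l,m}\le\frac12$ and $1\le\rho_m\le\frac32$. Both $B_m$ and $q_{l,m}B_m$ are nondecreasing in $m$.

### A.1. Regret

Put $\Sigma=\sum_m\tilde g_m^2/B_m$ and $U=\sum_m(\rho_m-1)B_m$. Since $B_m^2\ge\sum_{r\le m}\tilde g_r^2$, we have $\Sigma\le2\|g\|$. Moreover $B_1-\sqrt\delta\le\tilde g_1^2/B_1$ and $B_{m+1}-\rho_mB_m\le\tilde g_{m+1}^2/B_{m+1}$. Summing gives

$$B_N\le\sqrt\delta+\Sigma+U.\tag{7}$$

For every $u\in[-1,1]$, nonexpansiveness of the projection gives

$$\tilde g_m(y_m-u)\le\frac{B_m}2\big[(y_m-u)^2-(y_{m+1}-u)^2\big]+\frac{\tilde g_m^2}{2B_m}.\tag{8}$$

Take $u=x^*$ and sum by parts to obtain $\sum_m\tilde g_m(y_m-x^*)\le2B_N+\Sigma/2$.

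Next take $u=u_{l,m}$. Since $y_{m+1}-u_{l,m+1}=(1-2^{-l})(y_{m+1}-u_{l,m})$,

$$(y_{m+1}-u_{l,m})^2\ge(y_{m+1}-u_{l,m+1})^2+8D_{l,m}.$$

Multiply (8) by $q_{l,m}$, sum by parts using the monotonicity of $q_{l,m}B_m$, and sum over $l$:

$$\sum_m\tilde g_m\sum_lq_{l,m}(y_m-u_{l,m})\le2B_N-4U+\Sigma/2.$$

Adding the two estimates and applying (7), we get

$$\sum_m\tilde g_m(\tilde x_m-x^*)\le4B_N-4U+\Sigma\le4\sqrt\delta+5\Sigma.$$

Finally, $g_m(x_m-x^*)\le\tilde g_m(\tilde x_m-x^*)$. This is immediate when $g_m(\tilde x_m-x_m)\ge0$. Otherwise $x_m=-\operatorname{sign}g_m$, so the left side is nonpositive and the right side is zero. This proves (4).

### A.2. Stability

The sequence $u_l$ is the causal convolution of $y$ with the kernel $\kappa_l(r)=2^{-l}(1-2^{-l})^r$, $r\ge0$. Define $\mathcal Mc=\max_l|\kappa_l*c|$. Each $\kappa_l$ is a mixture of uniform windows, so the Hardy–Littlewood maximal inequality gives $\|\mathcal Mc\|\lesssim\|c\|$ whenever $c$ vanishes for $m\le0$. By causality, this also holds on every initial segment.

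Step 5 gives $\|q_{m+1}-q_m\|_1\le2(\rho_m-1)$. Step 6 and the identity $u_0=y$ give

$$|(\nabla_tx)_m|\le3(\mathcal M\nabla_ty)_m+\|q_m-q_{m-t}\|_1.\tag{9}$$

Since $D_{l,m}\le|u_{l,m+1}-u_{l,m}|/4$, it follows that

$$|\nabla_1x|\le4\,\mathcal M\nabla_1y\quad\text{pointwise}.\tag{10}$$

Now $|y_{m+1}-y_m|\le|g_m|/B_m$. Hence $\|\nabla_tx\|\le t\|\nabla_1x\|\lesssim t\|g\|/\sqrt\delta$, which is the first bound in (5).

For the second, put $\Theta=\ln(3t+t\|g\|^2/\delta)\ge1$. We may assume $t\le N$, because $\|\nabla_tx\|^2\le4N$. Let $m^*$ be the first $m\le N$ with $B_m\ge\sqrt t\|g\|$, or $N$ if there is none.

*Times $m\le m^*$.* If $m^*\ge2$, then

$$\prod_{m<m^*}\rho_m\le\frac{3B_{m^*-1}}{2\sqrt\delta}\le\frac{3\sqrt t\|g\|}{2\sqrt\delta}.$$

In all cases, therefore, $\sum_{m<m^*}(\rho_m-1)\lesssim\Theta$. Choose $l$ with $2^l\le t<2^{l+1}$. Since $q_{l,1}\ge1/(2t)$,

$$1\ge q_{l,m^*}\ge\frac1{2t}\prod_{m<m^*}\frac{1+D_{l,m}}{\rho_m},$$

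so $\sum_{m<m^*}D_{l,m}\lesssim\Theta$. With norms restricted to $m\le m^*$, this gives $\|y-u_l\|^2\lesssim t\Theta$ and $\|\nabla_1u_l\|^2\lesssim\Theta/t$. Thus

$$\|\nabla_ty\|\le2\|y-u_l\|+t\|\nabla_1u_l\|\lesssim\sqrt{t\Theta}.$$

We also have

$$\sum_{m\le m^*}\|q_m-q_{m-t}\|_1^2\le2t\sum_{m<m^*}\|q_{m+1}-q_m\|_1\lesssim t\Theta.$$

By (9), these times contribute $O(t\Theta)$ to $\|\nabla_tx\|^2$.

*Times $m>m^*$.* Write $y=y'+y''$, where $y'_m=y_{\min(m,m^*)}$. The choice of $m^*$ gives $\|\nabla_1y''\|^2\le1/t$. At time $m^*+r$, with $r\ge1$, the increment of $\kappa_l*y'$ has magnitude at most $2\kappa_l(r-1)\le2/r$ for every $l$. Hence (10) yields

$$\sum_{m>m^*+t}(\nabla_1x)_m^2\lesssim1/t.$$

By Cauchy–Schwarz, $\sum_{m\ge m^*+2t}(\nabla_tx)_m^2\lesssim t$. Fewer than $2t$ indices remain, and each contributes at most $4$. ∎

## B. Proofs of the Upper Bounds

### B.1. Technical lemmas

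Fix a coordinate and drop $j$ from $S,Q,\mu,p,t,h,M,\delta,\ell,\Lambda$ and $G_{ij}$. We use the definition of $t$ in Proposition 4.1, and write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. The lemmas are proved in Appendix D.

**Lemma B.1.** *The numbers $t$, $|S|$ and $1/\mu_i$ ($i\in S$) are at most $h$. There is a matrix $Z$ with $|Z_{ai}|\le h\mu_i$ such that every $\phi\in\mathbb R^S$ satisfies*

$$(I-Q)Z\phi=\phi-\mu(\phi),\qquad\|Z\phi\|_\mu\le t\|\phi\|_\mu.$$

Let $T_i(k)=\min\{r\ge0:i_{k+r}=i\}$. For a bounded $\mathcal F_k$-adapted sequence $(c^k)$, define

$$A_i(c)=\sum_{k\le K:\,i_k=i}\big(1+T_i(k+1)\big)c^k,\qquad\xi_i(c)=A_i(c)-\frac1{\pi_i}\sum_{k\le K:\,i_k=i}c^k.$$

Let $N_i$ count the visits to $i$ up to time $K$. Put $N=\sum_{i\in S}N_i$ and $\Gamma=\max\{K,\max_{i\in S}N_i/\pi_i\}$.

**Lemma B.2.** *We have $\mathbb E\xi_i(c)=0$, and*

$$\mathbb E\xi_i(c)^2\le\frac{3H}{\pi_i}\,\mathbb E\sum_{k\le K:\,i_k=i}(c^k)^2,\tag{11}$$

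$$A_i(c)-\sum_{k=1}^Kc^k=\sum_{k=1}^Kc^k\big(T_i(k+1)-T_i(k)\big).\tag{12}$$

*Moreover, $\mathbb E|A_i(1)-K|\le2H$ and $\mathbb EN_i\le\pi_i(K+H)$. If $K\ge H$, then $\mathbb E\Gamma\le K+\sqrt{18|S|HK}$.*

On the local clock, put $e_m=x_m-z_m$ and $\operatorname{TV}(z)=\sum_{m\le N}|z_{m+1}-z_m|$.

**Lemma B.3.** *For an integer $b\ge1$, the moving average $w_m=b^{-1}\sum_{r=0}^{b-1}x_{m-r}$ satisfies*

$$\|x-w\|+b\|\nabla_1w\|\lesssim\sqrt{bV(b)}.\tag{13}$$

*Furthermore, $|\sum_me_m|\le2\sqrt N$, $\|e\|^2\lesssim\Lambda\sqrt N$ and $\operatorname{TV}(z)\lesssim\Lambda N^{1/4}$.*

### B.2. Proof of Theorem 3.2 and Proposition 4.1

Every feasible point has error at most $2\sum_{i,j}\pi_iG_{ij}\le2\sum_j\sqrt{p_j}M_j$. So (6) holds if $K<H$, and we assume $K\ge H$.

**Separating the coordinates.** Let $\boldsymbol x^*$ minimize $f$, and put $F_i=f_i-f_i(\boldsymbol x^*)$. By Lemma B.2, Assumption 3 and (4),

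$$\sum_i\pi_i\,\mathbb EA_i\big(F_i(\boldsymbol x)\big)=\mathbb E\sum_{k\le K}F_{i_k}(\boldsymbol x^k)\lesssim\sum_j\big(\sqrt{\delta_j}+M_j\sqrt K\big).$$

Jensen's inequality and Assumption 2 give, on every sample path,

$$A_i\big(F_i(\boldsymbol x)\big)\ge A_i(1)F_i(\hat{\boldsymbol x})-\sum_jG_{ij}\,|A_i(x_j)-A_i(1)\hat x_j|.$$

This also holds when $A_i(1)=0$. Since $|F_i|\le2\sum_jG_{ij}$, replacing $A_i(1)$ by $K$ on the right costs at most $3|A_i(1)-K|\sum_jG_{ij}$. Therefore

$$K\big(\mathbb Ef(\hat{\boldsymbol x})-\min f\big)\lesssim\sum_j\big(\sqrt{\delta_j}+M_j\sqrt K+\sqrt{p_j}M_jH+C_j\big),\tag{14}$$

where $C_j=\sum_i\pi_iG_{ij}\,\mathbb E|A_i(x_j)-K\hat x_j|$.

Fix $j$, drop it from the notation, and put $\bar G=M/\sqrt p=\|G\|_\mu$. With $E_i=\sum_{k\le K:\,i_k=i}(x^k-z^k)$,

$$A_i(x)-K\hat x=\big[A_i(z)-K\hat x\big]+\xi_i(x-z)+E_i/\pi_i.$$

We bound the three contributions to $C_j$ in turn.

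**First term.** Summing (12) by parts and using $z^1=0$ gives

$$A_i(z)-K\hat x=z^KT_i(K+1)-\sum_{k<K}(z^{k+1}-z^k)T_i(k+1).$$

The increment $z^{k+1}-z^k$ is $\mathcal F_k$-measurable and vanishes unless $i_k\in S$. For $i_k,i\in S$, the conditional mean of $T_i(k+1)$ is at most $H(i_k,i)$ if $i_k\ne i$, and at most $1/\pi_i$ otherwise. Both are at most $h/p$. Since $\sum_i\pi_iG_i\le p\bar G$, the contribution is at most

$$\bar G\big(pH+h\,\mathbb E\operatorname{TV}(z)\big).\tag{15}$$

**Second term.** By Cauchy–Schwarz and (11), the contribution is at most

$$\bar G\sqrt{3pH\,\mathbb E\|e\|^2}.\tag{16}$$

**Third term.** Let $s_1,s_2,\dots$ be the trace chain. Put $\phi_i=G_i\operatorname{sign}E_i$, $\phi^0=\phi-\mu(\phi)$ and $\psi=Z\phi$. These functions depend on the entire trajectory, but they always satisfy

$$|\mu(\phi)|\le\bar G,\qquad\|\phi^0\|_\mu\le\bar G,\qquad\|\psi\|_\mu\le t\bar G,\qquad\|\psi\|_\infty\le h\bar G.$$

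Let $w$ be the moving average with $b=\lceil t\rceil$, and let $r=w-z$, so that $r_1=0$. Using $\phi^0=\psi-Q\psi$ and summing by parts,

$$\begin{aligned}\sum_iG_i|E_i|=\sum_{m\le N}\phi(s_m)e_m={}&\sum_m\phi^0(s_m)(x_m-w_m)+\sum_m\psi(s_m)(\nabla_1w)_m\\&+\mu(\phi)\sum_me_m-\sum_m\psi(s_m)(\nabla_1z)_m-\psi(s_{N+1})r_N\\&+\sum_m\big(\psi(s_{m+1})-Q\psi(s_m)\big)r_m.\end{aligned}\tag{17}$$

*First line.* Every function $\chi$ on $S$ satisfies $\sum_m\chi(s_m)^2\le p\Gamma\|\chi\|_\mu^2$ pathwise. In particular $\|g\|^2\le M^2\Gamma$, which together with $\Gamma\ge K$ gives $V(b)\lesssim\ell\Gamma/K$. By Cauchy–Schwarz and (13), the two sums on the first line are at most a constant times

$$M\sqrt{\Gamma\,tV(b)}\lesssim M\sqrt{t\ell}\;\Gamma/\sqrt K.$$

By Lemmas B.1 and B.2, the expectation of this is at most a constant times

$$M\sqrt{t\ell K}+\bar Gh\sqrt{\ell pH}.\tag{18}$$

*Second line.* It is at most

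$$\bar G\big(2\sqrt N+h\operatorname{TV}(z)+2h\big).\tag{19}$$

*Third line.* It equals $\sum_i\phi_iY_i$, where

$$Y_i=\sum_{m\le N}\big(Z_{s_{m+1}i}-(QZ)_{s_mi}\big)r_m.$$

Both $r_m$ and the event $\{m\le N\}$ are determined at the $m$-th visit. By the strong Markov property, $Y_i$ is a sum of martingale differences, and $\mathbb EY_i^2\le h^2\mu_i^2\,\mathbb E\|r\|^2$. We use only $|\phi_i|\le G_i$, so the dependence of $\phi$ on the trajectory is harmless.

Since $t\le h\le3K$, we have $V(b)\lesssim\Lambda$ and $\ell\lesssim\Lambda$. As $\|r\|\le\|e\|+\|x-w\|$, the expected absolute value of the third line is at most

$$\bar Gh\sqrt{\mathbb E\|r\|^2}\lesssim\bar Gh\big(\sqrt{\mathbb E\|e\|^2}+\sqrt{h\Lambda}\big).\tag{20}$$

**Conclusion.** Add (15), (16) and (18)–(20). Lemma B.3, Jensen's inequality and $\mathbb EN\le2pK$ give

$$\begin{aligned}C_j&\lesssim M\sqrt{t\ell K}+\bar G\Lambda\big(h+\sqrt{pH}\big)(pK)^{1/4}+\bar G\Lambda(h^2+pH)\\&\lesssim M\sqrt{t\ell K}+\bar G\Lambda^2(h^2+pH).\end{aligned}$$

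The last step uses the arithmetic–geometric mean inequality and $\bar G\sqrt{pK}=M\sqrt K$. Substituting into (14) proves (6). ∎

## C. Proof of Theorem 3.3

**Upper bound.** By continuity, on a small enough $\mathcal U$ all stationary weights, hitting times and values $t_j$ are within a factor of two of those of $P$. Also $G_{ij}\le M_j/\sqrt{\min_a\pi_a}$. Apply Theorem 3.2 with $\delta_j=t_jM_j^2K$. Then $\ell_j\le5$, and the last term of (6) is $O(K^{-1}\ln^2K)$ uniformly over instances.

**A family of instances.** Let $J=\{j:|S_j|\ge2,\ \lambda_j\le1\}$. For $j\notin J$ we have $t_j=1$.

Let $\psi$ be a standard Gaussian vector in the Euclidean space $\{\chi\in\mathbb R^{\mathcal V}:\pi(\chi)=0\}$ with squared norm $\mathcal D$. Let $\zeta_j$, $j\notin J$, be further independent standard Gaussians. The walk $P^\psi$ is the reversible chain with edge weights

$$\pi_aP_{ab}\exp\big((\psi_a+\psi_b)/\sqrt K\big).$$

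The losses are linear, with the following coefficients.

- For $j\in J$, choose an eigenfunction $(I-Q_j)\phi_j=\lambda_j\phi_j$, extend it by zero, and scale it so that $\pi(\phi_j^2)=M_j^2$. Then $\pi(\phi_j)=0$. Agent $i$ has coefficient $\phi_j(i)$ and reports it exactly.
- For $j\notin J$, agents in $S_j$ report $M_j/\sqrt{p_j}$ times a fresh random sign with mean $\zeta_j/\sqrt{p_jK}$. Their coefficient is the mean of this report.

Each fixed parameter value gives a valid instance for all large $K$. The observations do not depend on the query points.

Write the objective as $\sum_j\beta_jx_j$. For $j\in J$, expanding the edge weights gives

$$\sqrt K\beta_j\to\Phi_j(\psi):=\langle\phi_j,(I+P)\psi\rangle_\pi.$$

The functional $\Phi_j$ vanishes on constants. Let $\sigma_j$ be its dual norm, so that $\zeta_j:=\Phi_j(\psi)/\sigma_j$ is standard Gaussian. By (2), the harmonic extension $\chi$ of $\phi_j|_{S_j}$ satisfies $(I-P)\chi=\lambda_j\phi_j$. Hence $\mathcal D(\chi)=\lambda_jM_j^2$ and $\Phi_j(\chi)=(2-\lambda_j)M_j^2$, which gives $\sigma_j\ge M_j\sqrt{t_j}$.

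For $j\notin J$, put $\sigma_j=M_j$. In both cases, $\sqrt K\beta_j\to\sigma_j\zeta_j$.

**Pairing the instances.** Fix $j$. If $j\in J$, reflect $\psi$ across $\ker\Phi_j$ to obtain $\psi'$. Otherwise, change the sign of $\zeta_j$. Either map preserves the prior and sends $\zeta_j$ to $-\zeta_j$.

We bound the Kullback–Leibler divergence between the observations under a fixed parameter and under its image. For $j\in J$, the divergence between the two transition laws from $a$ is

$$\frac1{2K}\operatorname{Var}_{b\sim P_{a\cdot}}(\psi_b-\psi'_b)+O(K^{-3/2}).$$

By Lemma B.2, the expected number of visits to $a$ is at most $(\pi_a+o(1))K$. Also $\sum_a\pi_a\operatorname{Var}_{P_{a\cdot}}(\chi)\le2\mathcal D(\chi)$ for every $\chi$. The chain rule therefore bounds the divergence by $\mathcal D(\psi-\psi')+o(1)=4\zeta_j^2+o(1)$.

For $j\notin J$, each visit to $S_j$ contributes $(2\zeta_j^2+o(1))/(p_jK)$, so the same bound holds. By Pinsker's inequality, the total variation distance is at most $\sqrt2|\zeta_j|+o(1)$ in both cases.

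**The risk.** The error of an output $\hat{\boldsymbol x}$ is $\sum_j(\beta_j\hat x_j+|\beta_j|)$, a sum of nonnegative terms. The means of $\hat x_j$ under two paired instances differ by at most twice the total variation distance. So the expected $j$-th term, averaged over the pair and multiplied by $\sqrt K$, has limit inferior at least

$$\sigma_j|\zeta_j|\big(1-\sqrt2|\zeta_j|\big)_+.$$

Assign risk zero to parameters that are not yet valid at horizon $K$. The worst-case risk dominates the resulting prior average. For any sequence of algorithms, Fatou's lemma bounds the limit inferior of $\sqrt K$ times the worst-case risk from below by

$$\sum_j\sigma_j\,\mathbb E\Big[|\zeta_j|\big(1-\sqrt2|\zeta_j|\big)_+\Big]\ge\frac{2e^{-1/4}}{\sqrt{2\pi}}\cdot\frac1{12}\sum_j\sigma_j\ge\frac1{20}\sum_jM_j\sqrt{t_j}.\qquad∎$$

## D. Proofs of the Technical Lemmas

We use a standard identity for finite irreducible chains (Aldous & Fill, 2002, Chapter 2). Suppose a chain starts at $a$ and is back at $a$ at a positive integrable stopping time $T$. Then its expected number of visits to $i$ before $T$ is $\pi_i\mathbb ET$. In particular, the mean return time to $i$ is $1/\pi_i$, which is Kac's formula.

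### D.1. Proof of Lemma B.1

For distinct $a,b\in S$, a commute from $a$ to $b$ and back makes $p(H(a,b)+H(b,a))$ visits to $S$ in expectation. So the mean hitting times $H^Q$ of the trace chain are at most $h-1$. Kac's formula gives $1/\mu_i\le h$, and hence $|S|\le h$.

Define

$$Z_{ai}=\mu_i\Big(\sum_b\mu_bH^Q(b,i)-H^Q(a,i)\Big).$$

Then $|Z_{ai}|\le h\mu_i$, and each column has $\mu$-mean zero. First-step analysis and Kac's formula give $((I-Q)Z)_{ai}=\mathbf 1\{a=i\}-\mu_i$. Thus $Z\phi$ is the mean-zero solution of $(I-Q)\psi=\phi-\mu(\phi)$, and $\|Z\phi\|_\mu\le t\|\phi\|_\mu$. Finally, $\|Z\phi\|_\infty\le h\|\phi\|_\mu$ shows that $t\le h$. ∎

### D.2. Proof of Lemma B.2

Let $T$ be a hitting or return time to $i$. We have $T^2=T+2\sum_{r\ge1}(T-r)_+$, and the Markov property gives $\mathbb E(T-r)_+\le H\,\mathbb P(T>r)$. Since $H\ge1$, it follows that $\mathbb ET^2\le3H\,\mathbb ET$.

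The $k$-th summand of $\xi_i(c)$ is

$$\mathbf 1\{i_k=i\}\,c^k\big(1+T_i(k+1)-1/\pi_i\big).$$

Given $\mathcal F_k$, it has mean zero and second moment at most $\mathbf 1\{i_k=i\}(c^k)^2\cdot3H/\pi_i$. On the event $\{i_k=i\}$, all earlier summands are determined by $\mathcal F_k$. The summands are therefore orthogonal, which proves (11).

Identity (12) follows from

$$T_i(k+1)-T_i(k)=\mathbf 1\{i_k=i\}\big(1+T_i(k+1)\big)-1.$$

With $c=1$ it reads $A_i(1)-K=T_i(K+1)-T_i(1)$, so $\mathbb E|A_i(1)-K|\le2H$. It also gives

$$N_i/\pi_i-K\le T_i(K+1)-\xi_i(1).$$

Taking expectations proves $\mathbb EN_i\le\pi_i(K+H)$. For $K\ge H$, we get

$$\mathbb E(N_i/\pi_i-K)_+^2\le2(3H^2+6HK)\le18HK.$$

Bounding a maximum by the root of the sum of squares gives the estimate for $\mathbb E\Gamma$. ∎

### D.3. Proof of Lemma B.3

We have $x-w=b^{-1}\sum_{r<b}\nabla_rx$ and $\nabla_1w=b^{-1}\nabla_bx$. Since $V$ is nondecreasing, (5) gives (13).

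Next, $e_m=\sqrt m(z_{m+1}-z_m)$ and $|z_m|\le1$. Summation by parts gives $|\sum_me_m|\le2\sqrt N$.

To bound $\|e\|$, we may assume $N\ge2$, since $e_1=0$. Take $b=\lceil\sqrt N\rceil$, so that $V(b)\le\Lambda$, and put $r=w-z$. For $m<N$,

$$r_{m+1}=\Big(1-\frac1{\sqrt m}\Big)r_m+\frac{c_m}{\sqrt m},\qquad c_m:=w_m-x_m+\sqrt m\,(w_{m+1}-w_m).$$

By (13), $\sum_{m<N}c_m^2\lesssim\Lambda\sqrt N$. Convexity of the square gives

$$\sqrt m\,r_{m+1}^2\le(\sqrt m-1)r_m^2+c_m^2\le\Big(\sqrt{m-1}-\frac12\Big)r_m^2+c_m^2,$$

where the case $m=1$ uses $r_1=0$. Summing over $m<N$ yields $\|r\|^2\le2\sum_{m<N}c_m^2$. Therefore

$$\|e\|^2\le2\|x-w\|^2+2\|r\|^2\lesssim\Lambda\sqrt N.$$

Finally, Cauchy–Schwarz gives $\operatorname{TV}(z)=\sum_m|e_m|/\sqrt m\le\|e\|\sqrt{1+\ln N}\lesssim\Lambda N^{1/4}$. ∎
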